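\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
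\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Localization of principal components]{Anderson localization of the principal components of heavy-tailed random matrices with dependent rows and columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the sample covariance matrix of a $p\times n$ array obtained by filtering iid noise with a power law density of tail index $\alpha\in(2,4)$. The filter is the product of a moving average of finite nonzero order across the rows and a short memory filter in time. Let $p=n^{\beta+o(1)}$ with $0<\beta<1$. If $\alpha/2-1<\beta<1/2$, we prove that all but a vanishing proportion of the eigenvectors are localized on intervals of length $n^{\alpha/2-1+o(1)}$, and that the unfolded eigenvalue spacings are asymptotically exponential. For every $\beta$, a typical eigenvector occupies $n^{\gamma+o(1)}$ coordinates, where $\gamma=\min\{\beta,\alpha/2-1+(2\beta-1)_+\}$. When $\beta>1/2$, the lower bound requires a smoothness condition on the density and transfer functions without zeros. In particular, the critical tail index for typical principal components is three.
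\end{abstract}
\maketitle

\section{Introduction and main result}

Principal component analysis describes data by the eigenvalues and eigenvectors of the sample covariance matrix. \emph{Random Matrix Theory} asks how these behave when the dimension grows with the sample size; see \cite{BS}. Pfaffel \cite{Pf} studied a heavy-tailed model in which both the coordinates and the observations are dependent. It is the matrix $\hat X\in\R^{p\times n}$ with entries
\begin{align}\label{model}
\hat X_{it}=\sum_j\sum_k c_j\theta_k Z_{i-k,t-j},
\end{align}
where $(Z_{it})$ is an iid array with infinite fourth moment. He obtained asymptotic bounds for the spectral norm of the (centered) matrix $\hat X\hat X^\T$ by comparing it with a matrix $HDH^\T$, where $H$ contains the $\theta_k$ and $D$ is diagonal. The exact limits of the largest eigenvalues were found by Davis et al.\ \cite{DMP} and extended in \cite{DHMX,HM,BCHJ}. Heiny and Mikosch \cite{HM} also determined any fixed number of leading eigenvectors.

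These results concern the extreme part of the spectrum. They do not describe a typical principal component, and one might expect heavy tails to be invisible there as long as the variance is finite. Indeed, Wigner matrices have the same local statistics in the bulk as Gaussian ones under $2+\eps$ moments \cite{Ag}, and the localization results for L\'evy matrices in \cite{BG,ABL} need a tail index below one. We show that dependence between the rows changes this. In a certain range of dimensions, an infinite third moment is enough to localize almost all eigenvectors.

We assume that $Z_{11}$ has mean zero, variance one and a density $\varphi$, and that for some $\alpha\in(2,4)$
\begin{align}\label{mZ}
\Ex|Z_{11}|^s<\infty\ \text{ for all } s<\alpha,\qquad \varphi(x)\geq x^{-\alpha-1-o(1)}\ \text{ as } x\to+\infty .
\end{align}
The coefficients are real, $\theta_k=0$ unless $0\leq k\leq q$ for some $q\geq1$, and
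\begin{align}\label{mF}
\theta_0\theta_q\neq0,\qquad \sum_j|jc_j|<\infty,\qquad \sum_k\theta_k^2=\sum_jc_j^2=1 .
\end{align}
The dimension satisfies
\begin{align}\label{mP}
p=n^{\beta+o(1)}\quad\text{for some }\beta\in(0,1).
\end{align}
For the delocalization statements with $\beta>1/2$, and only for these, we also need the following condition:
\begin{align}\label{mS}
\begin{gathered}
\varphi>0,\qquad \log\varphi(x)+\kappa x^2/2\ \text{ is convex for some }\kappa>0,\\
\textstyle\sum_jc_je^{\ii j\omega}\neq0\ \text{ and }\ \sum_k\theta_ke^{\ii k\omega}\neq0\ \text{ for all }\omega\in\R .
\end{gathered}
\end{align}
The standardized Student distribution with $\alpha$ degrees of freedom satisfies all the conditions on $\varphi$.

Let $S=n^{-1}\hat X\hat X^\T$ have eigenvalues $\lambda_1\leq\dots\leq\lambda_p$ and orthonormal eigenvectors $\psi_1,\dots,\psi_p$. The population matrix $\Ex S$ is the Toeplitz matrix with symbol $f(\omega)=|\sum_k\theta_ke^{\ii k\omega}|^2$. Its limiting spectral distribution $F$ is the law of $f(\omega)$ for $\omega$ uniform on $[-\pi,\pi]$. We also write $F$ for the distribution function. The concentration of the eigenvectors is measured by
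\[
M_n(s)=\frac1p\sum_{j=1}^p\ \max_{J\subset\{1,\dots,p\},\,|J|\leq s}\ \sum_{x\in J}\psi_j(x)^2 ,
\]
and by $M_n^{\rm int}(s)$, in which the maximum is restricted to intervals $J$. Thus $M_n(s)\to1$ means that almost all eigenvectors are essentially carried by $s$ coordinates. If $M_n(s)\to0$, then almost all of them have negligible mass on every set of $s$ coordinates.

\begin{theorem}\label{main}
Consider the model \eqref{model} under \eqref{mZ}, \eqref{mF} and \eqref{mP}, and put
\[
\gamma=\min\Big\{\beta,\ \frac\alpha2-1+(2\beta-1)_+\Big\}.
\]
For every $\eps>0$ the following limits hold in probability.
\begin{enumerate}[\upshape(a)]
\item We have $M_n(n^{\gamma+\eps})\to1$. If $\beta\leq1/2$ or \eqref{mS} holds, then $M_n(n^{\gamma-\eps})\to0$.
\item If $\alpha/2-1<\beta<1/2$, then $M_n^{\rm int}(n^{\alpha/2-1+\eps})\to1$, and for every $t>0$
\[
\frac1p\,\#\big\{j<p:\ p\big(F(\lambda_{j+1})-F(\lambda_j)\big)>t\big\}\to e^{-t}.
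\]
\item If $\beta>1/2$ and \eqref{mS} holds, then $M_n^{\rm int}(pn^{-\eps})\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item For $2<\alpha<3$ and under \eqref{mS}, a typical eigenvector passes through four phases as the dimension grows. Sizes are given up to factors $n^{o(1)}$.
\begin{center}
\begin{tabular}{lll}
range & coordinates occupied & shape\\\hline
$0<\beta<\alpha/2-1$ & $p$ & extended\\
$\alpha/2-1<\beta<1/2$ & $n^{\alpha/2-1}$ & localized on one interval\\
$1/2<\beta<2-\alpha/2$ & $p^2n^{\alpha/2-2}$ & sparse, with diameter $p$\\
$2-\alpha/2<\beta<1$ & $p$ & extended
\end{tabular}
\end{center}
For $\alpha\geq3$ we always have $\gamma=\beta$.
\item Almost all eigenvectors of $\Ex S$ occupy $p^{1-o(1)}$ coordinates, by the argument leading to \eqref{sup} below. In the two middle phases the sample therefore shows sparse principal components that have no counterpart in the population, although the spectral distribution of $S$ converges to the correct limit $F$.
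\item Only $o(p)$ of the variables $Z_{it}$ with $1\leq i\leq p$ and $1\leq t\leq n$ exceed $\sqrt n$. The localized vectors in (b) are thus different from those attached to single large entries in \cite{HM,BCHJ}.
\item We do not identify the spacing distribution outside the range in (b). The case $\alpha\leq2$ and filters $(\theta_k)$ of infinite order are not treated.
\end{enumerate}
\end{remark}

Poisson statistics for random Schr\"odinger operators with a fixed disorder are due to Molchanov \cite{Mo} and Minami \cite{Mi}; see \cite{GK} for level spacings. Like them, we divide the system into independent boxes. Here, however, the disorder vanishes as $n\to\infty$. The usual Wegner and Minami bounds then lose a fixed power of $n$, and the localization length has to be found up to a factor $n^{o(1)}$ for an arbitrary finite filter. Most of the proof deals with these two points. Tridiagonal operators with vanishing disorder at the critical length were studied in \cite{KVV}. The third phase above is analogous to the non-ergodic phase of the Rosenzweig--Porter model \cite{KKCA,vSW,CEH}, in which a small independent Wigner matrix is added to a given matrix. In \eqref{model} the disorder and the mean field perturbation both come from sampling, and they are dependent.

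\section{Dependence of neighbouring rows}

The origin of the exponents is easiest to see for $q=1$. This section is heuristic and is not used in the proof.

Write $\hat X=HY$, where $Y$ has the independent rows $Y_{it}=\sum_jc_jZ_{i,t-j}$. Keeping only the diagonal $D$ of $n^{-1}YY^\T$ gives the tridiagonal matrix $HDH^\T$ of \cite{Pf}. If $\phi$ is an eigenvector with eigenvalue $E$, then $y=DH^\T\phi$ satisfies, away from the boundary,
\[
\theta_0\theta_1(y_{i-1}+y_{i+1})+y_i+E(1-D_i^{-1})\,y_i=Ey_i .
\]
This is the Anderson model with potential $E(1-D_i^{-1})$. Most $D_i$ are close to one. A row contains an entry of order $\sqrt n$ with probability about $1/\ell$, where from now on
\[
\ell=n^{\alpha/2-1}.
\]
Such a row reflects a fixed fraction of an incoming wave. It does not cut the chain, since the potential stays bounded as $D_i\to\infty$. Interference between many such rows should localize the eigenvectors at length $\ell$, provided that $p\gg\ell$.

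The remaining entries of $n^{-1}YY^\T$ couple two eigenvectors with strength $n^{-1/2}$. This is below the mean spacing $1/p$ if $p\ll\sqrt n$. For larger $p$ they mix the eigenvectors in a spectral window of width $p/n$. The window contains about $p^2/n$ localized vectors, which together cover $\min\{p,\ell p^2/n\}$ coordinates.

\section{Proof of the theorem}

Define unit vectors $h_i\in\ell^2(\Z)$ by $h_i(x)=\theta_{x-i}$, so that $h_i$ is supported in $[i,i+q]$. For a real sequence $d=(d_i)$, let $A_N(d)$ be the restriction of $\sum_id_ih_ih_i^\T$ to $[1,N]$. Let $[t]\in\{1,\dots,n\}$ be the residue of $t$ modulo $n$, and put
\[
Y_{it}=\sum_jc_jZ_{i,t-j},\qquad Y^\circ_{it}=\sum_jc_jZ_{i,[t-j]},\qquad D_i=\frac1n\sum_{t=1}^n(Y^\circ_{it})^2,\qquad A=A_p(D).
\]
The $D_i$, $i\in\Z$, are iid. The proof has four parts:
\begin{enumerate}[(i)]
\item we compare $S$ with $A$, and $A$ with a circulant matrix;
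\item we show that the Green function of $A$ decays beyond the length $\ell$;
\item we describe the eigenvalues and eigenvectors in a box of length $\ell n^\eps$;
\item we put the boxes together and prove the lower bounds.
\end{enumerate}

Let $\tilde f$ be the Laurent polynomial with $\tilde f(e^{\ii\omega})=f(\omega)$. A \emph{regular set} is a finite union $\cE$ of compact intervals in the range of $f$, such that $\tilde f-E$ has only simple zeros for all $E\in\cE$. In particular $\min\cE>0$. Only finitely many values of $E$ are excluded, so $F(\cE)$ can be made arbitrarily close to one. Positive constants $c,C$ may depend on the model, on fixed exponents and on $\cE$. We write $\norm\cdot_F$ for the Frobenius norm.

\subsection*{(i) Comparison of matrices}

We begin with the law of $D_1$.

\begin{lemma}\label{lemD}
\begin{enumerate}[\upshape(a)]
\item We have $|\Ex D_1-1|\leq C/n$, and $\Ex|D_1-1|^s\leq Cn^{1-s}$ for $1<s<\alpha/2$. In particular $\Ex|D_1-1|\leq Cn^{-\delta_0}$ for some $\delta_0>0$.
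\item Let $v=n^{-\tau}$ with $0\leq\tau<1-2/\alpha$. There is $\varrho=v^{-\alpha/2}n^{o(1)}/\ell$ such that the law of $D_1$ dominates $\varrho$ times the uniform distribution on $[1+v,1+2v]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Omit the row index. We have $D=n^{-1}\sum_{t,u=1}^nr(t-u)Z_tZ_u$, where $r$ is the periodized autocovariance function of the filter $(c_j)$. By \eqref{mF}, $r(0)=1+O(1/n)$, and the sum of $|r|$ over a period is bounded. The sum of the terms with $t\neq u$ has variance $O(1/n)$. To the other terms apply the inequality $\Ex|\sum\xi_t|^s\leq2\sum\Ex|\xi_t|^s$, valid for independent centered $\xi_t$ and $1\leq s\leq2$ \cite{vBE}. This gives (a).

For (b) let $b=\sqrt{nv}$, and write $D=D^{(t)}+(r(0)Z_t^2+2Z_tU_t)/n$ with $D^{(t)}$ and $U_t$ independent of $Z_t$. Since $v$ exceeds $n^{2/\alpha-1}$ by a power of $n$, the event
\[
\Omega_t=\Big\{|D^{(t)}-1|\leq v/10,\ |U_t|\leq b/10,\ \max_{u\neq t}|Z_u|<b/2\Big\}
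\]
has probability tending to one. On $\Omega_t$ the map $Z_t\mapsto D$ is increasing on $[b/2,2b]$, its derivative there is at most $5b/n$, and its range covers $[1+v,1+2v]$. The $n$ events $\Omega_t\cap\{Z_t\geq b/2\}$ are disjoint. On $[1+v,1+2v]$ the law of $D$ therefore dominates Lebesgue measure multiplied by $cn^2b^{-\alpha-2-o(1)}=v^{-1-\alpha/2}n^{o(1)}/\ell$.
\end{proof}

By (b) we may generate $(D_i)$ as follows. Each site is \emph{marked} independently with probability $\varrho$. Given the marks, the $D_i$ are independent. They are uniform on $[1+v,1+2v]$ at the marked sites and have a common law at the other sites.

The spectral norm is too strong for our comparisons, so we use a weaker metric. Let $T,T'$ be real symmetric $N\times N$ matrices with orthonormal eigenpairs $(\lambda_j,\psi_j)$ and $(\mu_k,\phi_k)$. For $\eta>0$ and $z=E+\ii\eta$ put
\begin{align}\label{metric}
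\begin{split}
\dist_\eta(T,T')^2&=\frac{\eta}{2\pi N}\int_\R\norm{(T-z)^{-1}-(T'-z)^{-1}}_F^2\,dE\\
&=\frac1N\sum_{j,k}\ip{\psi_j}{\phi_k}^2\frac{(\lambda_j-\mu_k)^2}{(\lambda_j-\mu_k)^2+4\eta^2}.
\end{split}
\end{align}
We write $T\sim_\eta T'$ if $\Ex\dist_\eta(T,T')\to0$ as $n\to\infty$. This relation is transitive and persists when $\eta$ is increased. The matrix $(\ip{\psi_j}{\phi_k}^2)$ is doubly stochastic, hence a mixture of permutation matrices. So $T\sim_\eta T'$ has two consequences.
\begin{itemize}
\item[(M)] All but $o_P(N)$ eigenvalues of $T$ can be matched with distinct eigenvalues of $T'$ at distance at most $\eta$.
\item[(P)] Let $\cJ$ be a set of $N-o_P(N)$ indices, and let $\tilde\psi_j$ be the projection of $\psi_j$ onto the span of $\{\phi_k:k\in\cJ,\ |\mu_k-\lambda_j|\leq\eta\}$. Then $\sum_j\|\psi_j-\tilde\psi_j\|^2=o_P(N)$.
\end{itemize}

\begin{lemma}\label{crit}
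\begin{enumerate}[\upshape(a)]
\item $\dist_\eta(T,T')^2\leq N^{-1}\sum_k\min\{1,\norm{(T-T')\phi_k}/\eta\}$.
\item Let $T'-T=K+K'$ with $K,K'$ symmetric, and put $\cK=|T-z|^{-1/2}K|T-z|^{-1/2}$. For every Borel set $\mathcal B\subset\R$,
\[
\dist_\eta(T,T')^2\leq C\Big(\frac1{N\eta}\int_{\mathcal B}\big(\norm\cK_F^2+\rank K'\big)\,dE\Big)^{1/2}+\frac CN\int_{\mathcal B^c}\Im\tr(T-z)^{-1}dE .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{metric} and $(\lambda_j-\mu_k)\ip{\psi_j}{\phi_k}=\ip{\psi_j}{(T-T')\phi_k}$.

For (b), let $\cK_1$ be the part of $\cK$ with eigenvalues of modulus at most $1/2$. Then $\rank(\cK-\cK_1)\leq4\norm\cK_F^2$. The matrix $U=(T-z)|T-z|^{-1}$ is unitary. Adding $|T-z|^{1/2}\cK_1|T-z|^{1/2}$ to $T$ gives the resolvent $|T-z|^{-1/2}(U+\cK_1)^{-1}|T-z|^{-1/2}$, which differs from $(T-z)^{-1}$ by at most $2\norm\cK_F/\eta$ in Frobenius norm. A symmetric perturbation of rank $r$ changes a resolvent by at most $2\sqrt r/\eta$. Hence
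\[
\eta^2\norm{(T-z)^{-1}-(T'-z)^{-1}}_F^2\leq C\big(\norm\cK_F^2+\rank K'\big).
\]
Both resolvents are unit vectors for the norm $(\frac\eta{\pi N}\int\norm\cdot_F^2dE)^{1/2}$. If their restrictions to $\mathcal B$ are at distance $x\leq2$, then the squared norms of their restrictions to $\mathcal B^c$ differ by at most $2x$. This proves (b).
\end{proof}

Let $h_i^\circ$ be the vector $h_i$ wrapped around $\Z/N\Z$, and let $\Sigma_N^\circ=\sum_{i=1}^Nh_i^\circ h_i^{\circ\T}$. This circulant matrix has the eigenvalues $f(2\pi l/N)$ and a real trigonometric eigenbasis with entries at most $\sqrt{2/N}$ in modulus. Given $\eps>0$, call a frequency $\omega$ \emph{steep} if $|f'(\omega)|\geq n^{-\eps}$. All but $o(N)$ of the frequencies $2\pi l/N$ are steep, and for every interval $\Delta$
\begin{align}\label{steep}
\#\{l:\ 2\pi l/N\text{ is steep},\ f(2\pi l/N)\in\Delta\}\leq C(1+n^\eps N|\Delta|).
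\end{align}

\begin{lemma}\label{circ}
Let $(d_i)$ be iid with $|\Ex d_1-1|+\Ex\min\{|d_1-1|,|d_1-1|^2\}\leq\sigma$. Suppose that $N\leq n$, $\eta\to0$ and $\eta\geq n^\eps(\sigma+1/N)$ for some $\eps>0$. Then $T\sim_\eta\Sigma_N^\circ$ for every symmetric $T$ that differs from $A_N(d)$ by a matrix of bounded rank.
\end{lemma}

\begin{proof}
Write $d_i-1=\xi_i+b+(d_i-1)\1_{\{|d_i-1|>1\}}$ with $\Ex\xi_i=0$, $\Ex\xi_i^2\leq\sigma$ and $|b|\leq\sigma$. Then $T=(1+b)\Sigma^\circ_N+K+K'$, where $K=\sum_{i=1}^N\xi_ih_i^\circ h_i^{\circ\T}$ and $\Ex\rank K'\leq C+N\sigma$. The term $b\Sigma^\circ_N$ is removed by Lemma \ref{crit}(a). For $E$ in a regular set $\cE$,
\[
\ip{h_i^\circ}{|\Sigma_N^\circ-z|^{-1}h_i^\circ}=\frac1N\sum_l\frac{f(2\pi l/N)}{|f(2\pi l/N)-z|}\leq C\log n .
\]
Apply Lemma \ref{crit}(b) with $\Sigma_N^\circ$ as the unperturbed matrix and $\mathcal B=\cE$. We have $\Ex\norm\cK_F^2\leq CN\sigma\log^2n$, so the first term vanishes in the limit. The second tends to a universal multiple of $F(\cE^c)$, which is arbitrarily small.
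\end{proof}

By Lemma \ref{lemD}(a), this applies to $d=D$ with $\sigma=n^{o(1)}/\ell$. In particular, the spectral distribution of $A$ converges to $F$. The comparison with $S$ needs the following property, which is verified in part (iv).
\begin{itemize}
\item[(R)] For each $\eps>0$, one can remove $o_P(p)$ eigenvalues of $A$ so that no interval of length $1/p$ contains more than $n^\eps$ of the remaining ones.
\end{itemize}

\begin{proposition}\label{offdiag}
Assume {\upshape(R)}. If $\eta\to0$ and $\eta\geq\max\{1/(p\log n),\,n^\eps p/n\}$ for some $\eps>0$, then $S\sim_\eta A$.
\end{proposition}

\begin{proof}
In this proof $1-q\leq i\leq p$, and $h_i$ is restricted to $[1,p]$. Let $H$ have the columns $h_i$. Then $\norm H\leq C$, $S=n^{-1}HYY^\T H^\T$ and $A=H\diag(D_i)H^\T$. In the expansion of $YY^\T-Y^\circ Y^{\circ\T}$, the coefficient of $c_jc_{j'}$ is a sum of at most $2(|j|+|j'|)$ rank one matrices, each of expected norm at most $p+q$. Replacing $Y$ by $Y^\circ$ thus changes $S$ by a matrix of expected norm $O(p/n)$.

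For the $n$ Fourier frequencies $\omega$, let $y_i(\omega)=n^{-1}\sum_tY^\circ_{it}e^{-\ii\omega t}$. The entries of $n^{-1}Y^\circ Y^{\circ\T}$ are $\sum_\omega y_i(\omega)\overline{y_j(\omega)}$. The frequency zero contributes to the off-diagonal part a matrix of norm at most $\sum_iy_i(0)^2$, which has mean $O(p/n)$. By Lemma \ref{crit}(a) it remains to compare $A$ with $A+K$, where
\[
K=\sum_{i\neq j}W_{ij}h_ih_j^\T,\qquad W_{ij}=\sum_{\omega\neq0}y_i(\omega)\overline{y_j(\omega)} .
\]

Apply independent uniform cyclic shifts to the rows of $Y^\circ$. This preserves the law of $Y^\circ$ and leaves $A$ and the $|y_i(\omega)|$ unchanged. Under the average $\Ex'$ over the shifts, the $W_{ij}$ with $i<j$ are centered and uncorrelated. Moreover $\Ex'W_{ij}^2\leq b_ib_j$, where $b_i=(\sum_\omega|y_i(\omega)|^4)^{1/2}$. With $a_i(E)=\ip{h_i}{|A-z|^{-1}h_i}$ we obtain
\[
\Ex'\norm{|A-z|^{-1/2}K|A-z|^{-1/2}}_F^2\leq2\Big(\sum_ia_i(E)b_i\Big)^2 .
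\]
Parseval's identity gives $b_i^2\leq Cn^{-1}\sum_{u=0}^{n-1}(n^{-1}\sum_tZ_{it}Z_{i,[t+u]})^2$. The expression in parentheses is nonnegative with mean one for $u=0$, and has second moment at most $2/n$ otherwise. Hence $\Ex b_i\leq Cn^{-1/2}$.

Let $\mathcal B_0=[-1,1+\max f]$ and $\mathcal B=\{E\in\mathcal B_0:\sum_ia_i(E)b_i\leq n^{\eps/3}pn^{-1/2}\}$. The square of the first term in Lemma \ref{crit}(b) has mean at most $Cn^{2\eps/3}p/(n\eta)\to0$. Since $\int_{\mathcal B_0}a_i\,dE\leq C\log n$, the expected measure of $\mathcal B_0\setminus\mathcal B$ is at most $Cn^{-\eps/3}\log n$. The eigenvalues retained in (R), applied with $\eps/4$, contribute at most $Cn^{\eps/4}\log n$ to $p^{-1}\Im\tr(A-z)^{-1}$ at each $E$. The removed eigenvalues and the set $\mathcal B_0^c$ contribute $o_P(1)$ to its integral. So the second term vanishes as well.
\end{proof}

\subsection*{(ii) Decay of the Green function}

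For a bounded real sequence $d$ on $\Z$ define, for almost every $E$,
\[
G_d(x,y)=\Big\langle h_x,\Big(\sum_id_ih_ih_i^\T-E-\ii0\Big)^{-1}h_y\Big\rangle .
\]
This kernel is symmetric, and $\Im G_d(x,x)\geq0$. The weak type inequality for Stieltjes transforms of finite measures \cite{Lo} gives, with a universal constant,
\begin{align}\label{weak}
\big|\{E:|G_d(x,y)|>t\}\big|\leq C/t .
\end{align}
If $d'-d$ has finite support, the resolvent identity reads
\begin{align}\label{res}
G_{d'}(x,y)-G_d(x,y)=-\sum_iG_{d'}(x,i)(d_i'-d_i)G_d(i,y).
\end{align}

Fix a regular set $\cE$, and let $\Q$ be the product of the probability measure and Lebesgue measure on $\cE$. We write $\xi\preceq\xi'$ if for every $\eps>0$ there is $c>0$ such that $\Q(|\xi|>n^\eps\xi')\leq n^{-c}$ for large $n$. This relation is transitive and respects sums and products with a bounded number of terms. By \eqref{weak}, $G_d(x,y)\preceq1$ whenever $d,x,y$ are random but do not depend on $E$. Also $D_i\preceq1$ at deterministic sites.

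A \emph{cut} is a set of $q$ consecutive integers. If $d$ vanishes on the cut $[a-q,a-1]$, the operator is a direct sum over $(-\infty,a)$ and $[a,\infty)$. Then $G_d(x,y)=0$ for $x$ and $y$ on opposite sides of the cut. For a finite interval $I$, let $\partial_-I$ and $\partial_+I$ be the adjacent cuts on the left and on the right, and put
\[
\Gamma_d(I)=\max\big\{|G_{d\1_I}(i,j)|:\ i\in\partial_-I,\ j\in\partial_+I\big\}.
\]

\begin{lemma}\label{cuts}
Let the sequences and intervals below be random but not depend on $E$, and let the entries on the cuts involved be $\preceq1$.
\begin{enumerate}[\upshape(a)]
\item If $x<I<y$, then $G_d(x,y)\preceq\Gamma_d(I)$. In particular $\Gamma_d(I')\preceq\Gamma_d(I)$ for $I'\supset I$.
\item $\Gamma_d(I)\preceq\max\{|G_d(i,j)|:i\in\partial_-I,\ j\in\partial_+I\}$.
\item If $I$ consists of an interval $I_1$, a cut and an interval $I_2$, in this order, then $\Gamma_d(I)\preceq\Gamma_d(I_1)\Gamma_d(I_2)$.
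\item If $x<I$ and $d=d'$ on $(-\infty,\max I]$, then $G_d(x,x)-G_{d'}(x,x)\preceq\Gamma_d(I)$. The same holds with left and right exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d^-$, $d^+$ and $d^\pm$ be obtained by setting $d$ to zero on $\partial_-I$, on $\partial_+I$ and on both. The operator for $d^\pm$ is a direct sum of three blocks. For $i\in\partial_-I$ and $j\in\partial_+I$, only the middle block meets both $h_i$ and $h_j$, so $G_{d^\pm}(i,j)=G_{d\1_I}(i,j)$. By \eqref{res},
\[
G_d(x,y)=G_{d^-}(x,y)-\sum_{i\in\partial_-I}G_d(x,i)d_iG_{d^-}(i,y),
\]
and for $x<I<y$ the first term vanishes unless $x\in\partial_-I$. The same step at $\partial_+I$ expresses $G_{d^-}(i,y)$ through the $G_{d^\pm}(i,j)$, with coefficients $\preceq1$. This gives (a). The two steps in reverse give (b).

For (c) we may assume $d=d\1_I$. Let $d^0$ be $d$ set to zero on the middle cut. For $x<I<y$, two applications of \eqref{res} give
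\[
G_d(x,y)=-\sum_{i,j}G_{d^0}(x,i)\big(d_i\delta_{ij}-d_iG_d(i,j)d_j\big)G_{d^0}(j,y),
\]
with $i,j$ in that cut. Now use (a). Finally, \eqref{res} and (a) give $G_d(x,x)-G_{d^+}(x,x)\preceq\Gamma_d(I)$, and $G_{d^+}(x,x)$ depends only on the entries up to $\max I$. This proves (d).
\end{proof}

The next lemma says that, on average, a perturbation placed at a random distance is not seen by holomorphic functions of $G$. It is a rigorous form of the random phase idea of Anderson et al.\ \cite{ATAF}. The bound does not depend on the size or the length of the perturbation.

\begin{lemma}\label{phase}
Let $V$ and $V'$ be real sequences with finite supports in $(-\infty,0]$ and $[0,\infty)$, let $V'_r=V'(\cdot-r)$, and let $o\leq0$. Let $\Phi$ be holomorphic near the closed upper half-plane, with $|\Phi|,|\Phi'|\leq1$ on that half-plane. Then for all integers $R\geq1$
\[
\int_\cE\Big|\frac1R\sum_{r=R}^{2R-1}\Phi\big(G_{1+V+V_r'}(o,o)\big)-\Phi\big(G_{1+V}(o,o)\big)\Big|\,dE\leq CR^{-c},
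\]
where $c,C$ depend only on $(\theta_k)$ and $\cE$. The same holds with left and right exchanged.
\end{lemma}

\begin{proof}
We may assume that $R$ is large. Let $\zeta_1,\dots,\zeta_q$ be the limits, as $\eta\downarrow0$, of the zeros of $\tilde f-E-\ii\eta$ in the unit disc. Order them so that $\zeta_a=e^{\ii\omega_a}$ for $a\leq m$ and $c\leq|\zeta_a|\leq1-c$ for $a>m$. The number $m$ is constant on each component of $\cE$, and $f'(\omega_a)>0$. The residue theorem gives
\begin{align}\label{free}
g(x):=G_1(0,x)=\int_{-\pi}^\pi\frac{f(\omega)e^{\ii\omega x}}{f(\omega)-E-\ii0}\,\frac{d\omega}{2\pi}=\delta_{x0}+\sum_{a=1}^qg_a\zeta_a^{|x|}.
\end{align}
The $g_a$ are bounded, $g_a=\ii E/f'(\omega_a)$ for $a\leq m$, and the sum over $a>m$ is real. In particular $\Im g(0)=\pi EF'(E)$.

Choose finite sets $X\subset(-\infty,0]$ and $X'\subset[0,\infty)$ containing the supports of $V$ and $V'$, with $o\in X$. For $w\in\mathbb C^q$ define a symmetric matrix $\bg(w)$ on their disjoint union. Within each set its entries are $g(x-y)$, and for $x\in X$, $y\in X'$ they are $\sum_ag_aw_a\zeta_a^{y-x}$. Put $\bv=\diag(V,V')$ and
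\[
\bG(w)=(1+\bg(w)\bv)^{-1}\bg(w).
\]
By \eqref{res}, for almost every $E$ the inverse exists at $w=0$ and at $w=\zeta^r=(\zeta_a^r)_a$, and
\[
\bG(0)_{oo}=G_{1+V}(o,o),\qquad \bG(\zeta^r)_{oo}=G_{1+V+V'_r}(o,o).
\]

Suppose that $|w_a|\leq1$ for $a\leq m$ and $w_a=0$ for $a>m$. Then $\Im\bg(w)$ is the entrywise real part of
\[
\sum_{a\leq m}|g_a|\begin{pmatrix}(\zeta_a^{y-x})&w_a(\zeta_a^{y-x})\\ \overline{w_a}(\zeta_a^{y-x})&(\zeta_a^{y-x})\end{pmatrix},
\]
where in each block $x$ is the row index and $y$ the column index. This Hermitian matrix is positive semidefinite, so $\Im\bg(w)\geq0$. Wherever the inverse exists, it follows that
\[
\Im\bG=(1+\bg\bv)^{-1}(\Im\bg)\big((1+\bg\bv)^{-1}\big)^*\geq0 .
\]
Thus $\Psi(w_1,\dots,w_m)=\Phi(\bG(w)_{oo})$ is holomorphic and bounded by one on the unit polydisc, outside the zero set of a nonzero polynomial. By Riemann's extension theorem it extends to the whole polydisc. Its Taylor coefficients are bounded by one.

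For $\nu\in\mathbb N_0^m\setminus\{0\}$, the derivative of $\nu\cdot\omega=\sum_a\nu_a\omega_a$ with respect to $E$ lies between $c|\nu|$ and $C|\nu|$, because all $f'(\omega_a)$ are positive. A change of variables gives $\int_\cE|R^{-1}\sum_re^{\ii r\nu\cdot\omega}|\,dE\leq CR^{-1}\log R$. Let $\delta=R^{-1/(2q)}$, and let $w^{(r)}$ have the entries $(1-\delta)\zeta_a^r$ for $a\leq m$ and zero otherwise. Summing the Taylor series, we get
\begin{align}\label{taylor}
\int_\cE\Big|\frac1R\sum_{r=R}^{2R-1}\Psi(w^{(r)})-\Psi(0)\Big|\,dE\leq C\delta^{-q}R^{-1}\log R=CR^{-1/2}\log R .
\end{align}

It remains to pass from $w^{(r)}$ to $\zeta^r$. We have $\bg(w^{(r)})-\bg(\zeta^r)=U\Xi U^\T$, where $\Xi$ is a $2q\times2q$ matrix of norm $O(\delta)$, and $U$ has the columns $\zeta_a^{-x}\1_X(x)$ and $\zeta_a^y\1_{X'}(y)$. Identify $X'$ with $r+X'\subset\Z$. We claim that each column is the restriction to $X\cup X'$ of $g*\chi$, for a bounded vector $\chi$ supported on $2q$ sites.

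Indeed, let $\Sigma$ be the convolution operator with symbol $f$, and put $u(x)=\zeta_a^{-x}\1_{\{x\leq q\}}$ and $\chi=E^{-1}(\Sigma-E)u$. Then $\chi$ is supported in $[1,2q]$, and $g*\chi=\chi+u$. This identity is clear at nonreal energies, where $u$ is square summable, and it passes to the limit. The columns belonging to $X'$ are treated symmetrically.

Now let $\chi$ denote the matrix formed by these $2q$ vectors, and put $G=G_{1+V+V'_r}$. By \eqref{res}, $(1+\bg(\zeta^r)\bv)^{-1}U$ is the restriction of $G\chi$, and $U^\T\bv G\chi=\chi^\T(G_1-G)\chi$. The Woodbury formula therefore gives
\[
\bG(w^{(r)})_{oo}-G(o,o)=(G\chi)(o)\,\big(1+\Xi\,\chi^\T(G_1-G)\chi\big)^{-1}\Xi\,(G\chi)(o)^\T .
\]
A bounded number of entries of $G$ occur on the right. By \eqref{weak} they are at most $\delta^{-1/3}$ outside a set of energies of measure $C\delta^{1/3}$. Outside this set the inverses exist and the right-hand side is $O(\delta^{1/3})$. Together with \eqref{taylor} this proves the bound. The reflected statement follows because $g$ is even.
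\end{proof}

We use the lemma to build an approximate bounded martingale. Its increments must be small, and this forces the Green function to decay.

\begin{proposition}\label{decay}
For all $\eps,k>0$ we have $\Gamma_D(I)\preceq n^{-k}$, uniformly over deterministic intervals $I$ of length at least $\ell n^\eps$.
\end{proposition}

\begin{proof}
It suffices to show that for each $\eps>0$ there is $c>0$ with $\Gamma_D([1,\ell n^\eps])\preceq n^{-c}$. Indeed, we may then concatenate $\lceil k/c\rceil$ such intervals for the exponent $\eps/2$, and use stationarity and Lemma \ref{cuts}(a),(c).

Take the marks for $\tau=0$. Then $\varrho=n^{o(1)}/\ell$, and $D_i\in[2,3]$ at marked sites. Let $R=\lfloor n^b\rfloor$ and $J=\lfloor n^{b'}\rfloor$, where first $b>0$ and then $b'\in(0,\eps)$ are chosen sufficiently small. Break $D_1,D_2,\dots$, up to the $J$th mark, into strings $B_0,\dots,B_{2J-1}$. The odd strings are the single marked values, and the even ones are the possibly empty runs of unmarked values. Let $r_1,r_2,\dots$ be uniform on $\{R,\dots,2R-1\}$, independent of each other and of everything else. Let $d^{(s)}$ be the sequence that reads, starting at site $1$,
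\[
B_0,\ \underbrace{1,\dots,1}_{r_1},\ B_1,\ \underbrace{1,\dots,1}_{r_2},\ \dots,\ \underbrace{1,\dots,1}_{r_s},\ B_s ,
\]
and equals one elsewhere.

Let $\Phi_s\in\mathbb C^q$ have the coordinates $(G_{d^{(s)}}(o,o)+\ii)^{-1}$, $1-q\leq o\leq0$. Condition on the strings and on $r_1,\dots,r_{s-1}$. By Lemma \ref{phase}, the conditional mean of $\Phi_s-\Phi_{s-1}$ has norm at most $CR^{-c}$ in $L^1(\cE)$. Expanding $|\Phi_s|^2-|\Phi_{s-1}|^2$ and summing gives
\[
\sum_{s=1}^{2J-1}\int|\Phi_s-\Phi_{s-1}|^2\,d\Q\leq C+CJR^{-c}\leq C .
\]
Hence there is a deterministic odd $s$ with $|\Phi_s-\Phi_{s-1}|\preceq J^{-1/2}$. Let $x$ be the site of $B_s$, and let $1+t\in[2,3]$ be its value. With $G=G_{d^{(s-1)}}$ we have
\[
G_{d^{(s)}}(o,o)-G(o,o)=-\frac{t\,G(o,x)^2}{1+tG(x,x)} .
\]
Since all Green functions are $\preceq1$, this implies $G(o,x)\preceq J^{-1/4}$. The kernel $G$ does not depend on $r_s$, and a shift of $r_s$ by at most $q$ changes its law by at most $q/R$ in total variation. So the same bound holds at the sites $x-q,\dots,x-1$. For $I=[1,x-q-1]$, Lemma \ref{cuts}(b) gives $\Gamma_{d^{(s-1)}}(I)\preceq J^{-1/4}$.

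In $d^{(2J-1)}$, replace the at most $4JR$ inserted ones by independent unmarked values, and continue after $B_{2J-1}$ with an independent copy of $D$. Call the result $\tilde D$. By Lemma \ref{lemD}(a), the sum of $|\tilde D_i-1|$ over the inserted sites is $\preceq JRn^{-\delta_0}$. By \eqref{weak}, a maximum of $O(JR)$ Green functions is $\preceq JR$. Thus \eqref{res} yields
\[
\Gamma_{\tilde D}(I)\preceq J^{-1/4}+(JR)^3n^{-\delta_0}\leq n^{-c}.
\]
Since $\Ex|I|\leq CJ(\varrho^{-1}+R)$, we have $I\subset[1,\ell n^\eps]$ except with probability $n^{-c}$. The cut $\partial_+I$ consists of inserted sites, so $\tilde D\preceq1$ there. Lemma \ref{cuts}(a) now gives $\Gamma_{\tilde D}([1,\ell n^\eps])\preceq n^{-c}$.

Finally, the law of $(\tilde D_i)_{i\geq1}$ differs from that of $(D_i)_{i\geq1}$ only in that $J$ geometric run lengths are increased by at most $4R$ each. The total variation distance is at most $4JR\varrho\leq n^{-c}$.
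\end{proof}

\subsection*{(iii) The spectrum in one box}

Fix a small $\eps>0$. Put $L=\lfloor\ell n^\eps\rfloor$ and $I=[1,L-q]$, and consider the $L\times L$ matrix
\[
A_\square=\sum_{i\in I}D_ih_ih_i^\T
\]
with eigenpairs $(\mu_k,\phi_k)$. For $i\in I$, let $G^{(i)}$ be the Green function of $D\1_I$ with $D_i$ replaced by one. It is real for almost every $E$. Put $\xi_i=-1/G^{(i)}(i,i)$. Let $L'=\lfloor\ell n^{\eps/2}\rfloor$, and call $i$ \emph{interior} if $[i-L',i+L']\subset I$. All but $o(L)$ sites are interior.

\begin{lemma}\label{cauchy}
If $\tau>0$ is sufficiently small and $v=n^{-\tau}$, then uniformly over interior $i$
\[
\int_\cE\Big(EF'(E)-v^{-1}P(v\leq\xi_i\leq2v)\Big)_+dE\to0 .
\]
\end{lemma}

\begin{proof}
Shift $i$ to the origin. Let $r_\pm$ be uniform on $\{R,\dots,2R-1\}$, independent of each other and of $D$, where $R$ is a small power of $n$. Let $d$ agree with $D$ on $[-r_--L',-r_-]\cup[r_+,r_++L']$ and equal one elsewhere. The two strings of values are independent of $(r_-,r_+)$. Applying Lemma \ref{phase} on each side, we find that $\Ex\Phi(G_d(0,0))$ is within $CR^{-c}$ of $\Phi(g(0))$ in $L^1(\cE)$.

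Restoring the values $D_j$ for $-r_-<j<r_+$, $j\neq0$, changes $G_d(0,0)$ by an amount $\preceq R^3n^{-\delta_0}$, as in the previous proof. The resulting sequence agrees on $[-L',L']$ with the one defining $G^{(i)}$. Lemma \ref{cuts}(d) and Proposition \ref{decay} therefore give
\begin{align}\label{mean}
\int_\cE\big|\Ex\Phi(G^{(i)}(i,i))-\Phi(g(0))\big|\,dE\leq Cn^{-c}
\end{align}
for all $\Phi$ as in Lemma \ref{phase}. The exponent $c$ does not depend on $\tau$.

Take $\delta=v^4$, $y\in[v,2v]$ and $\Phi(G)=\delta^2G/(1+(y-\ii\delta)G)$. This function is admissible. For $8\tau<c$, the imaginary part of \eqref{mean} and the identity $\Im g(0)=\pi EF'(E)$ give
\[
\Ex\,\frac{\delta/\pi}{(y-\xi_i)^2+\delta^2}\to EF'(E)\quad\text{in }L^1(\cE),\text{ uniformly in }y .
\]
Integrate over $y\in[v+v^2,2v-v^2]$. The integral of the kernel is at most $\1_{[v,2v]}(\xi_i)+v^2$, and the claim follows.
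\end{proof}

\begin{proposition}\label{box}
\begin{enumerate}[\upshape(a)]
\item The measure $\mathcal N=L^{-1}\Ex\sum_k\delta_{\mu_k}$ converges to $F$ in total variation.
\item For each $\eps'>0$, the expected number of $k$ with $\min_{l\neq k}|\mu_l-\mu_k|\leq n^{-\eps'}/L$ is $o(L)$.
\item The expected number of $k$ with $\max_{j\in\partial_\pm I}|\ip{h_j}{\phi_k}|>n^{-2}$ is $o(L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{circ}, $\mathcal N\to F$ weakly. It is therefore enough to treat the eigenvalues in a regular set $\cE$. Take the marks for a small $\tau>0$, so that $\varrho\geq n^\tau/\ell$ for large $n$. Let $\cR$ be the set of marked sites in $I$, and put
\[
B=\varrho^{-1}\sum_{i\in\cR}h_ih_i^\T,\qquad\text{so that}\qquad\Ex\tr B\leq L .
\]

\emph{The marked sites see almost every eigenvector.} Let
\[
\eta=n^{\tau/6}/\ell,\qquad\eta'=n^{\tau/3}/\ell,\qquad s=n^{\tau/2}/\ell,\qquad A'=(A_\square+sB)/(1+s).
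\]
Since $s^2/\varrho\leq1/\ell$, Lemma \ref{circ} applies to both $A_\square$ and $A'$ with $\sigma=n^{o(1)}/\ell$. Hence $A_\square\sim_\eta A'$. Cover $[0,1+\max f]$ by adjacent half-open intervals $\Delta$ of length $\eta'$. By averaging, we can choose their offset so that the expected number of $\mu_k$ within $\eta$ of an endpoint is at most $2L\eta/\eta'$. Let $P_\Delta$ and $P'_\Delta$ be the spectral projections of $A_\square$ and $A'$. Then \eqref{metric} gives $\Ex\sum_\Delta\tr P_\Delta P'_\Delta=L-o(L)$.

Let $(u_k)$ be any union of orthonormal bases of the ranges of the $P_\Delta$. If $u_k$ belongs to $\Delta$, let $u_k'=P'_\Delta u_k$, and let $E_k$ be the left endpoint of $\Delta$. From $sB=(1+s)A'-A_\square$ we get
\[
\ip{u_k'}{Bu_k}=E_k\|u_k'\|^2+O(\eta'/s).
\]
Thus $\Ex\sum_k|\ip{u_k'}{Bu_k}-E_k|=o(L)$. Also $\Ex\sum_kE_k=L+o(L)$, because $F$ has mean one. Both $\sum_k\ip{u_k}{Bu_k}$ and $\sum_k\ip{u'_k}{Bu'_k}=\sum_\Delta\tr P'_\Delta P_\Delta P'_\Delta B$ are at most $\tr B$. Consequently
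\[
\Ex\sum_k\|B^{1/2}(u_k-u_k')\|^2\leq2L-2\,\Ex\sum_k\ip{u_k'}{Bu_k}=o(L),
\]
and the Cauchy--Schwarz inequality gives
\begin{align}\label{sample}
\Ex\sum_k\big|\ip{u_k}{Bu_k}-E_k\big|=o(L).
\end{align}

\emph{Proof of} (a). We use spectral averaging, as in \cite{SW}. If $D_i=1+y$, the spectral measure of $A_\square$ at $h_i$ has the Stieltjes transform $1/(y-\xi_i)$. Its atoms are the solutions of $\xi_i(E)=y$, with masses $1/\xi_i'(E)$. For $i\in\cR$ the variable $y$ is uniform on $[v,2v]$. So, for every nonnegative function $\chi$ of $E$ and $(D_j)_{j\neq i}$,
\begin{align}\label{avg}
\varrho^{-1}\Ex\Big[\1_{\{i\in\cR\}}\sum_k\ip{h_i}{\phi_k}^2\chi(\mu_k)\Big]=v^{-1}\int\Ex\big[\chi(E)\1_{[v,2v]}(\xi_i)\big]\,dE .
\end{align}
Sum over the interior $i$ and use Lemma \ref{cauchy}. On $\cE$, the measure $L^{-1}\Ex\sum_k\ip{\phi_k}{B\phi_k}\delta_{\mu_k}$ then dominates $E\,F(dE)$, up to an error of total mass $o(1)$. By \eqref{sample} it is also within $o(1)$ of $E\,\mathcal N(dE)$ in total variation on $\cE$. Since $\mathcal N$ and $F$ are probability measures and $F(\cE)$ is arbitrarily close to one, (a) follows.

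\emph{Proof of} (b). Divide the intervals $\Delta$ into equal cells of length $\delta$ comparable to $n^{-\eps'/2}/L$. By (a), the expected number of eigenvalues within $n^{-\eps'}/L$ of a cell boundary is $o(L)$. It remains to count the eigenvalues that share a cell with another one. Choose the $u_k$ so that they diagonalize $PBP$ on the range of the spectral projection $P$ of each cell.

For a cell that meets $\cE$, let $N=\rank P$, and let $N_+$ be the number of its vectors $u_k$ with $\ip{u_k}{Bu_k}\geq\frac12\min\cE$. Then
\[
N\1_{\{N\geq2\}}\leq2(N-N_+)+N_+(N_+-1).
\]
By \eqref{sample}, the sum of $N-N_+$ over these cells has mean $o(L)$. Let $z$ be the left endpoint of the cell plus $\ii\delta$, so that $P\leq2\delta\Im(A_\square-z)^{-1}$. The nonzero eigenvalues of $PBP$ are those of $\varrho^{-1}(\ip{h_i}{Ph_j})_{i,j\in\cR}$. The second elementary symmetric function of the eigenvalues is monotone on positive semidefinite matrices. Therefore
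\[
N_+(N_+-1)\leq C\delta^2\varrho^{-2}\sum_{i,j\in\cR,\ i<j}\det\Im\bG_{ij},
\]
where $\bG_{ij}=(\ip{h_x}{(A_\square-z)^{-1}h_y})_{x,y\in\{i,j\}}$.

Since $h_i$ and $h_j$ are linearly independent, the resolvent identity gives $\bG_{ij}=(\diag(D_i,D_j)-Q)^{-1}$, where $Q$ does not depend on $D_i,D_j$ and $\Im Q>0$. For every such $2\times2$ matrix $Q$, Minami's lemma (\cite{Mi}, \cite[Lemma 1]{GV}) states that
\[
\int_{\R^2}\det\Im\big(\diag(y_1,y_2)-Q\big)^{-1}dy_1\,dy_2\leq\pi^2 .
\]
Hence $\Ex N_+(N_+-1)\leq C\delta^2L^2/v^2$. The sum over the $O(1/\delta)$ cells is $O(Ln^{2\tau-\eps'/2})$, which is $o(L)$ for small $\tau$.

\emph{Proof of} (c). Suppose that $i\in\cR$ and $\ip{h_i}{\phi_k}\neq0$. By \eqref{avg}, almost surely $\mu_k$ is not an eigenvalue of the operator defining $G^{(i)}$. The eigenvalue equation then gives
\[
\ip{h_j}{\phi_k}=-(D_i-1)\ip{h_i}{\phi_k}\,G^{(i)}(j,i)\big|_{E=\mu_k}.
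\]
Apply \eqref{avg} with $\chi$ the indicator of $\{E\in\cE,\ \max_{j\in\partial_\pm I}|G^{(i)}(j,i)|>n^{-2}\}$. For interior $i$, Lemma \ref{cuts}(a) and Proposition \ref{decay} bound the right-hand side by $n^{\tau-c}$, with $c$ independent of $\tau$. For the other $i$ the left-hand side is at most one. So the sum of $\ip{\phi_k}{B\phi_k}$, over the $k$ counted in (c) with $\mu_k\in\cE$, has mean $o(L)$. Now (c) follows from \eqref{sample}.
\end{proof}

\subsection*{(iv) Conclusion}

Suppose first that $\beta>\alpha/2-1$, and take $\eps$ so small that $n^\eps L\leq p$. Divide $[1,p]$ into $\lfloor p/L\rfloor$ boxes of length $L$ and a remainder. Let $A^\#$ be the direct sum of the corresponding independent copies of $A_\square$, with a zero block on the remainder. For an eigenvector $\phi_k$ of the first box we have $\|(A-A^\#)\phi_k\|\leq\sum_{j\in\partial_\pm I}D_j|\ip{h_j}{\phi_k}|$, and similarly for the other boxes. Proposition \ref{box}(c) and Lemma \ref{crit}(a) give
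\begin{align}\label{split}
A\sim_{\eta_0}A^\#,\qquad\eta_0=1/(p\log n).
\end{align}

Given $p'\in[n^\eps L,p]$, collect the boxes into consecutive groups of $\lceil p'/L\rceil$, where the last group may be smaller. Put $\delta=1/(p'\sqrt{\log n})$. Call an eigenvalue of a box \emph{isolated} if no other eigenvalue of its group lies within $\delta$. We claim that all but $o_P(p)$ eigenvalues of $A^\#$ are isolated. Neighbours in the same box are controlled by Proposition \ref{box}(b). By independence, the expected proportion of eigenvalues with a neighbour in another box is at most
\[
\int\min\big\{1,\,2p'\mathcal N([E-\delta,E+\delta])\big\}\,\mathcal N(dE).
\]
The integrand has Lebesgue integral at most $4p'\delta\to0$, so this tends to zero by Proposition \ref{box}(a).

Taking $p'=p$, we obtain (R) from \eqref{split} and (M). If instead $\beta\leq\alpha/2-1$, Lemma \ref{circ} gives $A\sim_{n^\eps/p}\Sigma_p^\circ$ for all small $\eps$, and (R) follows from (M) and \eqref{steep}. Thus Proposition \ref{offdiag} applies in all cases. In particular, the spectral distribution of $S$ converges to $F$.

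\begin{proof}[Proof of Theorem \ref{main}(b)]
As $\beta<1/2$, Proposition \ref{offdiag} and \eqref{split} give $S\sim_{\eta_0}A^\#$. Apply (P) to the isolated eigenvalues for $p'=p$. At most one of them lies within $\eta_0$ of $\lambda_j$, so $\tilde\psi_j$ is supported in a single box. Hence $M_n^{\rm int}(L)\to1$.

For a given matrix, let $U(t)$ be the Lebesgue measure of the set of $u\in[0,1]$ such that no eigenvalue $\mu$ satisfies $F(\mu)\in(u,u+t/p]$. Adding or removing an eigenvalue changes $U(t)$ by at most $t/p$, so we may ignore the zero block of $A^\#$. For one box, let $e(u)$ be the expected number of eigenvalues with $F(\mu)\in(u,u+t/p]$, and let $e_1(u)$ be the probability that there is at least one.

By Proposition \ref{box}(a), $(p/L)e\to t$ in $L^1[0,1]$. The integral of $e-e_1$ is at most $t/p$ times the expected number of $k$ with $|F(\mu_l)-F(\mu_k)|\leq t/p$ for some $l\neq k$. This number is $o(L)$ by Proposition \ref{box}(b), because $c\leq F'\leq C$ near any regular set. So for $A^\#$
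\[
\Ex U(t)=\int_0^1(1-e_1(u))^{\lfloor p/L\rfloor}du+o(1)\to e^{-t}.
\]
Replacing one box changes $U(t)$ by at most $Lt/p$. The Efron--Stein inequality bounds the variance by $t^2L/p$, and so $U(t)\to e^{-t}$ in probability.

By (M), the same limit holds for $S$. Indeed, a matched eigenvalue in a regular set changes $U(t)$ by $O(\eta_0)=o(1/p)$, and the other eigenvalues form an arbitrarily small proportion. With $s_j=p(F(\lambda_{j+1})-F(\lambda_j))$ we have $U(t)=p^{-1}\sum_j(s_j-t)_++o_P(1)$, since $F(\lambda_1)\to0$ and $F(\lambda_p)\to1$. The sum is convex in $t$, so its right derivative $-p^{-1}\#\{j:s_j>t\}$ converges to $-e^{-t}$.
\end{proof}

For $\beta>1/2$ we need one more estimate. Its proof follows the delocalization argument of Erd\H os et al.\ \cite{ESY}, with \eqref{mS} taking the place of independent rows.

\begin{lemma}\label{overlap}
Assume \eqref{mS}, and let $(e_l)$ be a deterministic orthonormal basis of $\R^p$. For each small $\eps>0$, all but $o_P(p)$ indices $j$ satisfy $\max_l\ip{\psi_j}{e_l}^2\leq Cn^{1+2\eps}/p^2$.
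\end{lemma}

\begin{proof}
Call a probability density $w$ on $\R^N$ \emph{$\kappa$-smooth} if $w(x+y)w(x-y)\geq w(x)^2e^{-\kappa|y|^2}$ for all $x,y$. Taking square roots and integrating over $y$ gives $w\leq(\kappa/2\pi)^{N/2}$. The property is preserved by products, by Euclidean isometries and by conditioning on some coordinates. By the Cauchy--Schwarz inequality it also passes to marginals. Hence a surjective affine map with singular values at least $c$ replaces $\kappa$ by $\kappa/c^2$.

By \eqref{mS}, $\varphi$ is $\kappa$-smooth. Condition on all $Z_{it}$ outside a large finite rectangle, which may depend on $n$. Then $\hat X$ is an affine function of the remaining variables. As the rectangle grows, the Gram matrix of this map tends to the covariance matrix of $\hat X$. This is a tensor product of two Toeplitz matrices, and it is bounded below uniformly in $n$ by \eqref{mS}. So the conditional density of $\hat X$ is $C$-smooth.

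Fix $l$, and rotate $\R^p$ so that $e_l$ is the first coordinate vector. Let $x^\T$ be the first row of $\hat X$, let $X'$ consist of the other rows, and put $S'=X'X'^\T/n$. Cover $[\frac12\min f,1+\max f]$ by adjacent intervals $\Delta$ of length $n^\eps/p$, and let $N=\lceil\log^2n\rceil$. The intervals with at most $N$ eigenvalues of $S$ contain $o(p)$ eigenvalues in total. By interlacing, each of the other intervals contains at least $N$ eigenvalues of $S'$.

Suppose that $\Delta$ contains at least $N$ eigenvalues of $S'$. Let $P$ and $\Pi$ project onto the left and right singular vectors of $X'$ that belong to the first $N$ of them. Given $X'$, the vector $\Pi x$ has a density bounded by $C^N$ on the range of $\Pi$. For a small constant $c$, the probability of $\norm{\Pi x}<c$ is thus at most $e^{-N}$. With probability tending to one, this event occurs for no pair $(l,\Delta)$.

If $\lambda_j\in\Delta$ and $\psi_j=(\ip{\psi_j}{e_l},\psi')$, the eigenvalue equation gives $\ip{\psi_j}{e_l}X'x/n=(\lambda_j-S')\psi'$. Apply $P$. The right-hand side then has norm at most $n^\eps/p$, while $\norm{PX'x}\geq c\sqrt n\norm{\Pi x}$. This proves the lemma.
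\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) and (c)]
We start with the lower bound in (a). Let $L_1=\lfloor\min\{\ell,n/p,p\}\rfloor$ and $\eta=n^\eps/L_1$, with $\eps$ small. Divide $[1,p]$ into blocks with lengths between $L_1$ and $2L_1$. Proposition \ref{offdiag} gives $S\sim_\eta A$. Deleting the entries of $A$ between different blocks is a perturbation of rank $O(p/L_1)=o(p\eta)$. It is negligible by Lemma \ref{crit}(b) with $\mathcal B=[-1,1+\max f]$. For direct sums, $\dist_\eta^2$ is a weighted average over the blocks. Lemma \ref{circ} therefore shows that $S\sim_\eta\bigoplus\Sigma^\circ$, with one circulant matrix for each block.

Let $(e_l)$ be the trigonometric eigenbasis of this direct sum, and apply (P) to the steep frequencies. By \eqref{steep}, each $\tilde\psi_j$ involves at most $Cn^{2\eps}$ basis vectors from any one block. Hence
\begin{align}\label{sup}
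\|\tilde\psi_j\|_\infty^2\leq Cn^{4\eps}L_1^{-1}\max_l\ip{\psi_j}{e_l}^2 .
\end{align}
If $\beta\leq1/2$, then $L_1=n^{\gamma+o(1)}$. If $\beta>1/2$, then $L_1p^2/n=n^{\gamma+o(1)}$, and we use Lemma \ref{overlap}. In both cases $\|\tilde\psi_j\|_\infty^2\leq n^{7\eps-\gamma}$ for all but $o_P(p)$ indices $j$. It follows that $M_n(n^{\gamma-8\eps})\to0$, and $\eps$ is arbitrarily small.

If $\gamma=\beta$, the upper bound in (a) is trivial, and (c) follows from the lower bound. So let $\gamma<\beta$, which implies $\beta>\alpha/2-1$. For $\beta<1/2$ the upper bound is contained in (b). For $\beta\geq1/2$ we have $\ell p^2/n=n^{\gamma+o(1)}$. Moreover $S\sim_\eta A^\#$ with $\eta=n^\eps p/n$, by Proposition \ref{offdiag} and \eqref{split}. Apply (P) to the isolated eigenvalues. In each group of boxes, the resulting vector $\tilde\psi_j$ has at most
\begin{align}\label{supp}
L\big(1+2\eta p'\sqrt{\log n}\big)
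\end{align}
nonzero coordinates. For $p'=p$ there is only one group, and \eqref{supp} equals $n^{\gamma+2\eps+o(1)}$. This proves the upper bound.

For (c), take $p'=pn^{-b}$ with $0<b<\min\{2\beta-1,\beta-\alpha/2+1\}$, and then $\eps$ sufficiently small. An interval of length $p'$ meets at most two groups. By \eqref{supp} it contains at most $n^{\gamma-b/2}$ nonzero coordinates of $\tilde\psi_j$. Consequently
\[
M_n^{\rm int}(pn^{-b})\leq M_n(n^{\gamma-b/2})+\frac1p\sum_j\|\psi_j-\tilde\psi_j\|^2\to0 .
\]
Since $b$ is arbitrarily small, the proof is complete.
\end{proof}

\end{document}
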